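# TREIMAN'S THEOREM BEYOND BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The properties of a tangent cone can often be read off from the quantifiers in its definition, as Ward [**18**] showed systematically. Occasionally two different strings of quantifiers define the same cone on closed sets, for a reason that lies in the underlying space. This paper is concerned with the most useful coincidence of this kind.

*Definition* 1.1. Let $E$ be a real Hausdorff locally convex space (l.c.s.), let $x\in C\subset E$, and write $N(y)$ for the family of neighborhoods of $y$. Put

$$K(C,x):=\{y:\forall Y\in N(y),\ \forall\lambda>0,\ \exists t\in(0,\lambda),\ \exists y'\in Y,\ x+ty'\in C\},$$

$$T(C,x):=\{y:\forall Y\in N(y),\ \exists X\in N(x),\ \exists\lambda>0,\ \forall x'\in X\cap C,\ \forall t\in(0,\lambda),\ \exists y'\in Y,\ x'+ty'\in C\},$$

$$T^*(C,x):=\{y:\forall Y\in N(y),\ \exists X\in N(x),\ \forall\lambda>0,\ \forall x'\in X\cap C,\ \exists t\in(0,\lambda),\ \exists y'\in Y,\ x'+ty'\in C\},$$

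$$L(C,x):=\{y:\forall Y\in N(y),\ \exists X\in N(x),\ \forall x'\in X\cap C,\ K(C,x')\cap Y\ne\emptyset\}.$$

Thus $K$ is the contingent cone, $T$ is the Clarke tangent cone, and $L$ is the lower limit of the contingent cones at nearby points. The cone $T^*$ of [**18**] arises from $T$ by exchanging the quantifiers on $\lambda$ and $t$. In every l.c.s., $T\subset T^*\subset K$ and $L\subset T^*$, and $T$ is convex and product-preserving. For closed sets, more is known:

(i) If $E$ is finite-dimensional, then $T=L$ (Cornet and Penot; see [**11**] and [**14**, Theorem 6.26]).

(ii) If $E$ is a Banach space, then $T=T^*$ and hence $L\subset T$, although this inclusion can be strict (Treiman [**17**]; see also [**12**]).

(iii) In every l.c.s., the radial and interior variants of $T$ agree with those of $T^*$ (see [**18**, Section 2]).

In Ward's table of cones, accordingly, $T^*$ alone has entries that require a Banach space. In view of (iii), it is natural to ask whether this requirement is an accident of the proof. In which spaces is $T=T^*$ on closed sets? And is the formula in (i) confined to finite dimensions? The answers involve a second class of spaces.

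*Definition* 1.2. The *Smith space* of a Banach space $G$ is the dual $G^*$ with the bounded weak\* topology, in which a set is closed exactly when its intersection with each closed ball is weak\* closed. (The name follows [**1**].)

If $G$ is separable, the closed sets of its Smith space are the weak\* sequentially closed sets. All tangent cones in a Smith space are taken with respect to its own topology.

Suppose that $E$ is metrizable or has a *countable network*, that is, a countable family of subsets such that every open set is a union of some of them. The latter condition holds in every Suslin space, and so in the usual spaces of test functions and distributions [**16**]. Within this class we prove the following.

(a) $T=T^*$ on all closed sets if and only if $E$ is a Banach space or the Smith space of a separable Banach space. In every other space of the class, $T^*$ is not even convex on closed sets (Theorem 4.1).

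(b) $T=L$ on all closed sets if and only if $E$ is the Smith space of a separable Banach space (Theorem 4.2).

So the finite-dimensional formula, which fails in every infinite-dimensional Banach space, holds in the dual of every separable Banach space once the topology is suitably chosen. The weak\* topology itself will not do (Corollary 4.3).

The closest earlier work is that of Treiman and Penot cited above and that of Borwein and Strojwas [**3**, **4**]. The latter authors studied the role of completeness and reflexivity in such formulae, and recovered $T$ in reflexive spaces as a norm lower limit of weak contingent cones. These papers concern normed spaces, and we claim no novelty for the normed cases of our theorems. For convex sets and functions, results of Bishop–Phelps type are known to hold in weak\* duals [**13**, **5**] and to fail in some Fréchet spaces [**5**]. They do not decide our questions, since $T=T^*=K$ on convex sets.

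Section 2 treats Smith spaces by means of a variational principle. In Section 3 we construct closed sets on which $T^*$ misbehaves, and in Section 4 we deduce (a) and (b). Section 5 shows by examples that the countability hypotheses cannot simply be deleted.

We write "cl" for closure and $F'$ for the topological dual of $F$. A *barrel* is a closed, absolutely convex, absorbing set. A space is *countably tight* if each point in the closure of a set lies in the closure of a countable subset of it. Standard facts on locally convex spaces and on networks are taken from [**15**] and [**7**].

**2. Tangent cones in Smith spaces.** In this section $E$ is the Smith space of a Banach space $G$, $\|\cdot\|$ is the dual norm, and $B$ is its closed unit ball. Each $nB$ is compact. By the Banach–Dieudonné theorem [**15**, IV.6.3], the topology of $E$ is that of uniform convergence on the compact subsets of $G$, or equivalently on the null sequences of $G$. In particular $E$ is a l.c.s., norm convergence implies convergence in $E$, and $E\times\mathbf R^n$ is the Smith space of $G\times\mathbf R^n$.

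LEMMA 2.1. (a) *Let $r_j$ be continuous seminorms on $E$ with $r_j\le\varepsilon_j\|\cdot\|$. Then $\sup_j r_j$ is continuous if $\varepsilon_j\to0$, and $\sum_j r_j$ is continuous if $\sum_j\varepsilon_j<\infty$.*

(b) *If $B$ is countably tight, so is $E$.*

*Proof.* (a) On each $nB$, the function in question is a uniform limit of continuous functions.

(b) Given $A\subset E$, let $A'$ be the union of the closures of the countable subsets of $A$. Then $A'$ contains the closure of each of its own countable subsets, so each $A'\cap nB$ is closed. Hence $A'=\operatorname{cl}A$. ∎

Ekeland's principle [**6**] perturbs a function by the norm, which is not continuous on $E$ unless $E$ is finite-dimensional. We need a perturbation by a single continuous seminorm, rather than by a whole family as in [**8**]. For convex functions this is provided by [**13**, **5**]. The iteration below is modelled on that of Borwein and Preiss [**2**].

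THEOREM 2.2. *Let $f:E\to[0,\infty]$ be lower semicontinuous, let $\varepsilon,\rho>0$, and suppose $f(z_0)<\varepsilon\rho$. Then there exist $z\in E$ and a continuous seminorm $r\le\varepsilon\|\cdot\|$ such that $\|z-z_0\|<\rho$, $f(z)\le f(z_0)$, and*

$$f(w)\ge f(z)-r(w-z)\quad\text{for all }w\in E.$$

*Proof.* Choose $\varepsilon_k>0$ with $\sum_{k\ge1}\varepsilon_k\le\varepsilon$ and $f(z_0)<\varepsilon_1\rho$. Then choose $\eta_k>0$ with

$$f(z_0)/\varepsilon_1+\sum_{k\ge1}2\eta_k/\varepsilon_{k+1}<\rho .$$

Put $f_1:=f$. Given $f_k$ and $z_{k-1}$, the function $f_k+\varepsilon_k\|\cdot-z_{k-1}\|$ has compact sublevel sets, so it attains its minimum $m_k$ at some $z_k$. For a nonempty finite subset $A$ of the unit ball of $G$, let $r_A(w):=\max_{a\in A}|\langle w,a\rangle|$. The sets

$$\{w:f_k(w)+\varepsilon_kr_A(w-z_{k-1})+\tfrac12\varepsilon_{k+1}\|w-z_k\|\le m_k-\eta_k\}$$

are compact and decrease as $A$ increases. Their intersection is empty because $\sup_Ar_A=\|\cdot\|$, so one of them is empty. Let $r_k$ be the corresponding $r_A$, and put

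$$f_{k+1}:=f_k+\varepsilon_kr_k(\cdot-z_{k-1}).$$

By the choice of $r_k$,

$$m_k-\eta_k+\tfrac12\varepsilon_{k+1}\|z_{k+1}-z_k\|<m_{k+1}\le f_{k+1}(z_k)\le m_k .$$

Thus $\|z_{k+1}-z_k\|<2\eta_k/\varepsilon_{k+1}$. Also $\varepsilon_1\|z_1-z_0\|\le m_1\le f(z_0)$. Hence $z_k$ converges in norm to some $z$ with $\|z-z_0\|<\rho$.

Let $f_\infty:=\sup_kf_k$. For $i\le k$ and $w\in E$,

$$f_i(z_k)\le m_k\le f_\infty(w)+\varepsilon_k\|w-z_{k-1}\| .$$

Letting $k\to\infty$ and then $i\to\infty$, we find that $z$ minimizes $f_\infty$ and that $f(z)\le f_\infty(z)\le m_1\le f(z_0)$. The seminorm $r:=\sum_k\varepsilon_kr_k$ is continuous by Lemma 2.1. Finally, $f_\infty(z)\le f_\infty(w)$ and the triangle inequality give $f(z)\le f(w)+r(w-z)$. ∎

THEOREM 2.3. *Suppose that $B$ is countably tight, as it is when $G$ is separable or reflexive. Then for every closed $C\subset E$ and $x\in C$,*

$$T(C,x)=T^*(C,x)=L(C,x).$$

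*Proof.* Since $T$ and $L$ are contained in $T^*$, two inclusions remain to be proved.

*Proof that $T^*\subset L$.* Let $y\notin L(C,x)$. By Lemma 2.1(b) there are a closed $Y_0\in N(y)$ and points $x_j\in C$ such that $x\in\operatorname{cl}\{x_j:j\ge1\}$ and $K(C,x_j)\cap Y_0=\emptyset$ for all $j$. Put

$$W_j(\lambda):=\{y'\in Y_0:x_j+ty'\in C\text{ for some }t\in(0,\lambda]\}.$$

For given $j$ and $n$, the set $W_j(\lambda)$ misses $nB$ when $\lambda$ is small. Otherwise, compactness of $Y_0\cap nB$ would produce a point of $K(C,x_j)\cap Y_0$. Choose $\lambda_j$ so that $W_j:=W_j(\lambda_j)$ misses $(j+\|y\|)B$.

For each $n$ there is then $\lambda>0$ such that $W_j\cap nB$ is the projection of the compact set

$$\{(t,y')\in[\lambda,\lambda_j]\times(Y_0\cap nB):x_j+ty'\in C\}.$$

Only finitely many $W_j$ meet $nB$, so $W:=\bigcup_jW_j$ is closed. Hence $Y:=Y_0\setminus W$ is a neighborhood of $y$, and $x_j+(0,\lambda_j]Y$ misses $C$ for every $j$. Since each $X\in N(x)$ contains some $x_j$, we have $y\notin T^*(C,x)$.

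*Proof that $T^*\subset T$.* Let $y\notin T(C,x)$. Then there is a continuous seminorm $p$ such that $(x,0)$ lies in the closure of

$$P:=\{(x',t)\in C\times(0,1]:p(c-x'-ty)\ge t\text{ for all }c\in C\}.\tag{2.1}$$

The set $P$ is closed in $E\times(0,1]$. Call a sequence $(x_j,t_j)$ in $P$ *admissible* if $t_j\to0$, and let $Z$ consist of all cluster points of $(x_j)$ for all admissible sequences. We first show that $x\in Z$.

The set $Z$ is closed. Indeed, a point $z\in\operatorname{cl}Z$ lies in the closure of countably many points $z_i\in Z$. Take an admissible sequence for $z_i$, and delete finitely many terms so that the remaining values of $t$ are at most $1/i$. Any enumeration of all the remaining terms, for all $i$, is admissible and shows that $z\in Z$.

Next suppose that $(z,0)\in\operatorname{cl}(P\cap(nB\times\mathbf R))$. For each closed $U\in N(z)$ there is an admissible sequence with all $x_j\in U\cap nB$, so $U$ meets $Z$ by compactness. Thus $z\in Z$. It follows that $P\cup(Z\times\{0\})$ meets each $nB\times[0,1]$ in a closed set. It is therefore closed in the Smith space $E\times\mathbf R$, and so $x\in Z$.

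Fix an admissible sequence such that $(x_j)$ clusters at $x$, and define

$$h_j(w):=\min_{0\le s\le t_j}\,[\,2p(w-x_j-sy)+t_j-s\,].$$

Then $h_j$ is continuous and nonnegative, and $h_j(x_j)\le t_j$. Apply Theorem 2.2, with $z_0=x_j$ and $\varepsilon=\rho=2\sqrt{t_j}$, to the function equal to $h_j$ on $C$ and $+\infty$ elsewhere. We obtain $z_j\in C$ and a continuous seminorm $r_j\le2\sqrt{t_j}\,\|\cdot\|$ such that

$$\|z_j-x_j\|<2\sqrt{t_j},\qquad h_j(z_j)\le t_j,\qquad h_j(c)\ge h_j(z_j)-r_j(c-z_j)\quad(c\in C).$$

In particular $(z_j)$ clusters at $x$. The minimum defining $h_j(z_j)$ is attained at some $s_j<t_j$, because by (2.1) the choice $s=t_j$ gives a value of at least $2t_j$.

If $0<t\le t_j-s_j$ and $z_j+ty'\in C$, the choice $s=s_j+t$ yields

$$h_j(z_j)-t\,r_j(y')\le h_j(z_j+ty')\le h_j(z_j)-t+2t\,p(y'-y).$$

Hence $1\le q(y'-y)+r_j(y)$, where $q:=2p+\sup_ir_i$ is continuous by Lemma 2.1. Put $Y:=\{y':q(y'-y)<1/2\}$. For all large $j$ we have $r_j(y)\le1/2$, so that $z_j+(0,t_j-s_j]Y$ misses $C$. Therefore $y\notin T^*(C,x)$. ∎

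**3. A construction of counterexamples.** All our counterexamples for $T^*$ are assembled from bounded functions that can be increased at unit rate by moving with small velocity. Throughout this section $F$ is a l.c.s., and $\varphi(s):=s/(1+s)$.

*Definition* 3.1. Let $S\subset F$ and $g:S\to[0,\infty)$. A vector $v$ is an *ascent vector* of $g$ at $z\in S$ if, for all $V\in N(v)$ and $\lambda>0$, there exist $t\in(0,\lambda)$ and $v'\in V$ with

$$z+tv'\in S\quad\text{and}\quad g(z+tv')\ge g(z)+t .$$

We call $F$ *steep* if there are closed sets $Z,S_1,S_2,\dots$ with $0\in Z\subset S_j$, and upper semicontinuous functions $g_j:S_j\to[0,8^{-j}]$, such that:

(1) each point of $F\setminus Z$ has a neighborhood meeting only finitely many $S_j$;

(2) for each $V\in N(0)$ there are $m$ and $W\in N(0)$ such that, for $j\ge m$, the function $g_j$ has an ascent vector in $V$ at every point of $S_j\cap W$.

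PROPOSITION 3.2. *Let $F$ be steep, and let $e_1,e_2$ be the unit vectors of $\mathbf R^2$, regarded as elements of $\mathbf R^2\times F$. There is a closed set $C\subset\mathbf R^2\times F$ containing $0$ such that*

$$e_1,e_2\in L(C,0),\qquad e_1+e_2\notin K(C,0),\qquad(2e_1,3e_1)\notin K(C\times C,(0,0)).$$

*Proof.* For $i=1,2$ and $j\ge1$, let

$$C_{ij}:=\{(2^{-j}e_i+w,z):z\in S_j,\ w\in[0,g_j(z)]^2\},$$

and let $C$ be the union of these sets and $\{0\}\times Z$. Each $C_{ij}$ is closed. By (1), the family $(C_{ij})$ is locally finite outside $\{0\}\times Z$. So $C$ is closed.

Fix $l\in\{1,2\}$. At a point $(0,z)$ with $z\in Z$, the contingent cone of $C$ contains $e_l$, because $(2^{-j}e_l,z)\in C$ for all $j$. At a point $(u,z)\in C_{ij}$ it contains $(e_l,v)$ for every ascent vector $v$ of $g_j$ at $z$. The neighborhood $\{|u|<2^{-m}\}\times W$ of $0$ meets $C_{ij}$ only if $j>m$. Hence (2) gives $e_l\in L(C,0)$.

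If $(u,z)\in C$, then $\min(u_1,u_2)\le\frac14\max(u_1,u_2)$, so $e_1+e_2\notin K(C,0)$. If moreover $u_1>u_2$, then $u_1\in[2^{-j},\frac54 2^{-j}]$ for some $j$. The ratio of two such numbers never lies in $(\frac54,\frac85)$, and this proves the last assertion. ∎

We now determine what a space must look like if it is not steep. The conclusion of part (a) below is known as the countable neighborhood property.

LEMMA 3.3. *Suppose that $F$ is not steep, and let $p_1,p_2,\dots$ be continuous seminorms on $F$.*

(a) *There is a continuous seminorm $p$ such that each $p_k$ is dominated by a multiple of $p$.*

(b) *If $2^kp_k(z)\to0$ for every $z\in F$, then $\sup_kp_k$ is continuous.*

*Proof.* If either assertion fails, we will find a continuous $g:F\to[0,1]$ with the following property. For every $z\in F$, every continuous seminorm $q$ and every $\lambda>0$, there exist $t\in(0,\lambda)$ and $u\in F$ with

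$$q(u)<t\quad\text{and}\quad g(z+u)\ge g(z)+t.\tag{3.1}$$

Then $0$ is an ascent vector of each $8^{-j}g$ at every point. Taking $Z=S_j=F$ shows that $F$ is steep, a contradiction.

(a) We may assume that $(p_k)$ is increasing. Put $g:=\sum_k2^{-k}\varphi\circ p_k$. Given $z,q,\lambda$, let $n$ be the least index such that $p_n$ is not dominated by a multiple of $q$. Choose $u_i$ with $q(u_i)\to0$ and $p_n(u_i)\to\infty$. Then

$$g(z+u_i)-g(z)\to\delta:=\sum_{k\ge n}2^{-k}\bigl(1-\varphi(p_k(z))\bigr)>0 .$$

So (3.1) holds for any positive $t<\min(\delta,\lambda)$, with $u=u_i$ and $i$ large.

(b) Put $g:=\sum_k\psi_k$, where $\psi_k:=\min\{2^{-k},(p_k-2^{-k})^+\}$. Given $z,q,\lambda$, choose $n$ so that $2^{-n}<\lambda$ and $p_k(z)\le2^{-k}$ for all $k\ge n$. Enlarge $q$ so that $q\ge p_1+\dots+p_{n-1}$.

Since $\sup_kp_k$ is not continuous, $p_k\le6q$ fails for some $k$, and necessarily $k\ge n$. Thus there is $u$ with $p_k(u)=3\cdot2^{-k}$ and $q(u)<t:=2^{-k-1}$. On passing from $z$ to $z+u$, the term $\psi_k$ rises from $0$ to $2t$. The other terms of index at least $n$ vanish at $z$, and those of index less than $n$ lose at most $q(u)<t$ in total. This gives (3.1). ∎

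LEMMA 3.4. *If $F$ is a countable union of bounded sets and is not steep, then $F$ contains a bounded barrel.*

*Proof.* Write $F$ as the union of an increasing sequence of bounded, closed, absolutely convex sets $B_j$. Suppose that none is absorbing, and choose $u_j$ lying in no multiple of $B_j$.

Given any numbers $c_j>0$, the Hahn–Banach theorem provides $f_j\in F'$ with $|f_j|\le4^{-j}$ on $B_j$ and $f_j(c_ju_j)\ge j$. By Lemma 3.3(b), $q:=\sup_j|f_j|$ is a continuous seminorm, and

$$q(su_j)\ge j\quad\text{whenever }s\ge c_j.\tag{3.2}$$

Let $Z:=\{0\}$, $S_j:=[0,\infty)u_j$, and $g_j(su_j):=\theta_j(s):=8^{-j}\varphi(\sqrt s)$. We verify the conditions of Definition 3.1.

For $z\ne0$, take a continuous seminorm $p$ with $p(z)>1$, and numbers $c_j>0$ with $p(c_ju_j)\le1$. With $q$ as in (3.2), the neighborhood $\{p>1,\ q<q(z)+1\}$ of $z$ misses $S_j$ for large $j$. This is (1).

The function $g_j$ has the ascent vector $0$ at $0$, and the ascent vector $u_j/\theta_j'(s)$ at $su_j$ for $s>0$. Since $\theta_j'(s)\to\infty$ as $s\to0$, for any $V\in N(0)$ there are $c_j>0$ such that these vectors lie in $V$ when $s<c_j$. By (3.2), condition (2) holds with $W:=\{q<1\}$. So $F$ is steep, a contradiction. ∎

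LEMMA 3.5. *An incomplete normed space $F$ is steep.*

*Proof.* Choose $a_j$ in the completion of $F$ with $a_j\notin F$ and $\|a_j\|\le8^{-j}/j$. Put

$$g_j(z):=8^{-j}-j\|z-a_j\|,\qquad S_j:=\{z\in F:g_j(z)\ge0\},\qquad Z:=\{0\}.$$

The sets $S_j$ contain $0$ and their diameters tend to $0$, so (1) holds. For $z\in S_j$, let $d:=\|z-a_j\|>0$ and choose $z'\in F$ with $\|z'-a_j\|\le d/2$. By concavity of $g_j$, the vector $2(z'-z)/(jd)$ is an ascent vector at $z$. Its norm is at most $3/j$, so (2) holds. ∎

The last lemma is the source of the dichotomy in Theorem 4.1.

LEMMA 3.6. *Suppose that $F$ has a countable network and is not steep. Then a bounded barrel $B\subset F$ is either a neighborhood of $0$ or compact.*

*Proof.* Assume that $B$ is neither. Its gauge $\|\cdot\|$ is a norm with closed unit ball $B$. Recall that every subspace of a space with a countable network is separable and Lindelöf.

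*Step 1. There is a continuous norm $p$ for which $B$ is closed but not compact.*

As $F\setminus B$ is Lindelöf, $B=\{z:|f_i(z)|\le1\text{ for all }i\}$ for some sequence $f_i\in F'$. By Lemma 3.3(a), there is a continuous seminorm $p_0$ for which all the $f_i$ are continuous. Then $p_0$ is a norm, and $B$ is $p$-closed for every continuous norm $p\ge p_0$.

If $B$ were compact for all these norms, they would all induce the same topology on $B$. That topology would be the one induced by $F$, and $B$ would be compact. So some $p$ has the required property. If $B$ is not precompact in $F$, we enlarge $p$ so that $B$ is not $p$-precompact.

*Step 2. For each $n\ge1$ there are $d_{nk}\in F$ and $b_{nk}\in B$ $(k\ge1)$ such that $\|d_{nk}\|\ge n+1$, $0\in\operatorname{cl}\{d_{nk}:k\ge1\}$, and the sequence*

$$v_{nk}:=d_{nk}+4^{-n}b_{nk}\qquad(k\ge1)$$

*has no $p$-cluster point in $F$.*

Suppose first that $B$ is not precompact. Let $(d_{nk})_k$ be dense in $F\setminus(n+1)B$. This set has $0$ in its closure because $B\notin N(0)$. For some $\eta>0$, no finite family of $p$-balls of radius $\eta$ covers $4^{-n}B$. So the $b_{nk}$ can be chosen inductively with $p(v_{nk}-v_{nl})\ge\eta$ for $l<k$.

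Suppose now that $B$ is precompact. Since $B\notin N(0)$, the space $F$ is infinite-dimensional, and Riesz's lemma gives $w_i\in B$ with $\|w_i-w_l\|\ge1/2$ for $i\ne l$. Passing to a subsequence, we may assume that $(w_i)$ is $p$-Cauchy. Let $(d_k)$ enumerate the vectors $2(w_i-w_l)$ with $l<i\le2l$. Then $\|d_k\|\ge1$ and $p(d_k)\to0$.

For any continuous seminorm $q$, the set $B$ is covered by finitely many sets, say $M$, of $q$-diameter less than $1/2$. Two of $w_M,\dots,w_{2M}$ lie in the same set, so $q(d_k)<1$ for some $k$. Thus $0\in\operatorname{cl}\{d_k:k\ge1\}$. By Step 1 there is a sequence $(b_k)$ in $B$ with no $p$-cluster point in $F$. Take $d_{nk}:=(n+1)d_k$ and $b_{nk}:=b_k$. This completes Step 2.

Note that $\|v_{nk}\|\ge n$. Let $I:=\{(n,k):p(v_{nk})\le2^{-n}\}$. If $q$ is a continuous seminorm, then $p+q$ is bounded on $B$. Consequently, for all large $n$ there is $k$ with

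$$(n,k)\in I\quad\text{and}\quad q(v_{nk})<2^{-n}.\tag{3.3}$$

*Step 3. Construction of a closed tree.*

Fix $j\ge1$. Each node $\sigma$ of the tree will carry a point $a_\sigma=(t_\sigma,z_\sigma)\in\mathbf R\times F$ and an integer $\nu_\sigma\ge\|z_\sigma\|+|\sigma|+1$, where $|\sigma|$ is its depth. The root has depth $0$, point $(0,0)$ and integer $3j$. A node $\sigma$ has one child $\tau$ for each $(n,k)\in I$ with $n>\nu_\sigma$, and

$$a_\tau:=a_\sigma+(2^{-n},v_{nk}).$$

Then $\|z_\tau\|\ge n-\|z_\sigma\|>|\tau|$. Since $B$ is $p$-closed, we may choose $\nu_\tau\ge\max\{n+k,\ \|z_\tau\|+|\tau|+1\}$ so large that

$$\{z:p(z-z_\tau)\le2^{-\nu_\tau}\}\cap|\tau|B=\emptyset.\tag{3.4}$$

Give $\mathbf R\times F$ the norm $\max\{|t|,p(z)\}$. Let $\Gamma_\sigma$ be the set of points carried by $\sigma$ and its descendants, and let $\Gamma$ be this set for the root. The indices $n$ increase strictly along each branch, so $\Gamma_\sigma$ lies within distance $2^{-\nu_\sigma}$ of $a_\sigma$.

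If $\tau$ is the child of $\sigma$ indexed by $(n,k)$, then $\Gamma_\tau$ lies within $2^{-n-k}$ of $a_\tau$, and hence within $2^{1-n}$ of $a_\sigma$. For fixed $n$, the points $a_\tau$ have no cluster point, by Step 2. It follows that the sets $\Gamma_\tau$, with $\tau$ ranging over the children of $\sigma$, form a locally finite family at every point other than $a_\sigma$.

Suppose that $(t,z)$ lies in the closure of $\Gamma$ for this norm, but not in $\Gamma$. By induction it lies in the closure of $\Gamma_\tau$ for nodes $\tau$ of every depth. By (3.4), $z\notin mB$ for every $m\ge1$, which is impossible since $B$ is absorbing. So $\Gamma$ is closed for the norm, and a fortiori closed in $\mathbf R\times F$.

*Step 4. The contradiction.*

We have $\Gamma\subset[0,8^{-j}]\times\{p\le8^{-j}\}$. Since the first factor is compact, the projection $S_j$ of $\Gamma$ to $F$ is closed, and

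$$g_j(z):=\max\{t:(t,z)\in\Gamma\}$$

is upper semicontinuous on $S_j$. Each point $(g_j(z),z)$ is carried by some node. By (3.3), the children of that node show that $0$ is an ascent vector of $g_j$ at $z$. With $Z:=\{0\}$, both conditions of Definition 3.1 hold, so $F$ is steep. ∎

**4. Characterization theorems.** We can now answer the two questions of Section 1.

THEOREM 4.1. *Let $E$ be a l.c.s. that is metrizable or has a countable network. The following are equivalent:*

(a) *$T(C,x)=T^*(C,x)$ for all closed $C\subset E$ and $x\in C$.*

(b) *$T^*(C,x)$ is convex for all closed $C\subset E$ and $x\in C$.*

(c) *$T^*(C_1\times C_2,(x_1,x_2))=T^*(C_1,x_1)\times T^*(C_2,x_2)$ for all closed $C_i\subset E$ and $x_i\in C_i$.*

(d) *$L(C,x)\subset T(C,x)$ for all closed $C\subset E$ and $x\in C$.*

(e) *$E$ is isomorphic to a Banach space or to the Smith space of a separable Banach space.*

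*Proof.* Treiman's theorem and Theorem 2.3 show that (e) implies (a). Clearly (a) implies (b) and (d). It also gives the inclusion $\supset$ in (c), since $T$ preserves products and $T\subset T^*$. The inclusion $\subset$ always holds [**18**, Corollary 3.6].

Suppose that one of (b), (c), (d) holds. We may assume that $E$ is infinite-dimensional, and write $E=\mathbf R^2\times F$. Since $L\subset T^*\subset K$ and $T$ is a convex subcone of $K$, the set in Proposition 3.2 would violate each of (b), (c) and (d). So $F$ is not steep. It suffices to prove (e) for $F$.

If $F$ is metrizable, it is normable by Lemma 3.3(a) and complete by Lemma 3.5.

Suppose that $F$ has a countable network. For each unbounded member of the network, choose a continuous seminorm that is unbounded on it. Lemma 3.3(a) yields a single continuous seminorm $p$ that is unbounded on all these members. Each $z\in F$ lies in a member contained in $\{p<p(z)+1\}$, and that member must be bounded. Hence $F$ is a countable union of bounded sets, and Lemma 3.4 provides a bounded barrel $B$.

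If $B\in N(0)$, then $F$ is normable, and it is complete by Lemma 3.5. Otherwise $B$ is compact by Lemma 3.6. In that case let $G$ be $F'$ with the norm $\|f\|:=\sup_B|f|$. We show that $F$ is the Smith space of $G$, beginning as in the Dixmier–Ng theorem [**9**].

The norm topology of $G$ lies between $\sigma(F',F)$ and the Mackey topology. So $G^*=F$ by the Mackey–Arens theorem, and the dual unit ball is $B$ by the bipolar theorem.

If $\|f_k\|\le8^{-k}$ for $k\ge1$, then $\sup_k2^k|f_k|$ is continuous by Lemma 3.3(b), and it dominates $|\sum_kf_k|$. Thus $\sum_kf_k\in G$, and $G$ is complete. The compact space $B$ has a countable network and is therefore metrizable [**7**, Theorem 3.1.19]. So $G$ is separable.

On each compact set $nB$ the topology of $F$ agrees with the weak\* topology. It is therefore coarser than the bounded weak\* topology. Conversely, let $(f_i)$ be a null sequence in $G$. Apart from finitely many terms, it splits into consecutive finite blocks, the $k$th of which consists of terms of norm at most $4^{-k}$. Applying Lemma 3.3(b) to the maxima of $|f_i|$ over these blocks, we see that $\sup_i|f_i|$ is continuous on $F$. By the Banach–Dieudonné theorem, the two topologies coincide. ∎

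THEOREM 4.2. *Let $E$ be a l.c.s. that is metrizable or has a countable network. Then $T(C,x)=L(C,x)$ for all closed $C\subset E$ and $x\in C$ if and only if $E$ is isomorphic to the Smith space of a separable Banach space.*

*Proof.* Sufficiency follows from Theorem 2.3. Finite-dimensional spaces are Smith spaces. So by Theorem 4.1, it remains to show that $T\ne L$ in every infinite-dimensional Banach space $E=\mathbf R\times F$. Counterexamples go back to [**17**]; we include one for completeness.

Let $(w_k)$ be a normalized basic sequence in $F$. Define an even function $h:\mathbf R\to F$ by setting $h(0)=0$, $h(2^{-k})=2^{-k}w_k$ for $k\ge1$, and $h(t)=0$ for $t\ge1$, and interpolating affinely. Then $h$ is $3$-Lipschitz. For $2^{-k-1}\le|t|\le2^{-k}$ with $k\ge1$, the vector $h(t)/|t|$ is a convex combination of $w_k$ and $w_{k+1}$. These vectors are bounded away from $0$, while each basis coefficient is eventually $0$. So they have no cluster point as $t\to0$.

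Put $\rho_j:=2^{-j-2}$, and let $C$ be the graph of

$$\gamma(t):=\sum_{j\ge1}(\rho_j/j)\,h\bigl((t-2^{-j})/\rho_j\bigr).$$

The summands have disjoint supports. The Lipschitz constant of $\gamma$ on $[-\delta,\delta]$ tends to $0$ with $\delta$, so $(1,0)\in T(C,0)$. On the other hand, $K(C,(2^{-j},0))\subset\{0\}\times F$ for every $j$, so $(1,0)\notin L(C,0)$. ∎

COROLLARY 4.3. *Conditions* (a) *through* (d) *of Theorem* 4.1 *all fail in each of the following spaces:*

(1) *a barrelled space with a countable network that is not a Banach space, such as $\mathbf R^{\mathbf N}$, $C^\infty[0,1]$, $\mathcal D(\mathbf R^n)$ or $\mathcal D'(\mathbf R^n)$;*

(2) *the product of a separable Banach space and the Smith space of a separable Banach space, both infinite-dimensional;*

(3) *any infinite-dimensional l.c.s. carrying a weak or weak\* topology.*

*Proof.* A barrelled Smith space is locally compact and hence finite-dimensional, which settles (1). The space in (2) has a countable network. Smith spaces are $\sigma$-compact and infinite-dimensional Banach spaces are not, so its two factors prevent it from being of either kind.

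In (3), write the space as $\mathbf R^2\times F$. Every continuous seminorm on $F$ vanishes on a subspace of finite codimension. Hence the conclusion of Lemma 3.3(a) fails for the absolute values of a linearly independent sequence in $F'$. So $F$ is steep, and Proposition 3.2 applies. ∎

**5. The countability hypotheses.** Our first example shows that Theorem 4.1 does not extend to all l.c.s., even complete ones. Its topology is of the kind studied in [**10**].

*Example* 5.1. Let $E:=\ell^2(\omega_1)$ with the topology of the seminorms

$$p_\alpha(z):=\|z|_{[0,\alpha)}\|,\qquad\alpha<\omega_1 .$$

This space is complete, since a function on $\omega_1$ is square summable if all its countable restrictions are. It has no continuous norm, and it contains $\ell^2$ as a closed subspace. So it is neither a Banach space nor a Smith space. We show that nevertheless $T=T^*$ on its closed subsets.

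We need the following fact.

(5.1) *If $p_\alpha(z_\alpha)\le\delta$ and $t_\alpha\in(0,\lambda)$ for all $\alpha<\omega_1$, then the net $(z_\alpha,t_\alpha)$ has a cluster point $(z,t)$ with $\|z\|\le\delta$ and $t\in(0,\lambda)$.*

Start with a stationary set $\Sigma_0$ of limit ordinals on which $t_\alpha$ stays in a compact subinterval of $(0,\lambda)$. For $\alpha\in\Sigma_0$, the vector $z_\alpha|_{[0,\alpha)}$ is within $1/n$ of a vector supported in $[0,\beta)$ for some $\beta<\alpha$. Fodor's lemma and the separability of $\ell^2([0,\beta))$ therefore give stationary sets $\Sigma_0\supset\Sigma_1\supset\cdots$ such that

$$\{(z_\alpha|_{[0,\alpha)},t_\alpha):\alpha\in\Sigma_n\}$$

has norm diameter at most $3/n$ for $n\ge1$. The point common to the norm closures of these sets is the required $(z,t)$.

Now let $C$ be closed, $y\in T^*(C,x)$ and $\varepsilon>0$. The neighborhood $X$ corresponding to $Y_\alpha:=\{p_\alpha(\cdot-y)\le\varepsilon\}$ contains a norm ball about $x$. One ball serves for uncountably many $\alpha$, and hence for all $\alpha$, because the sets $Y_\alpha$ decrease. For $x'\in C$ in this ball and $\lambda>0$, choose $t_\alpha\in(0,\lambda)$ and $y_\alpha\in Y_\alpha$ with $x'+t_\alpha y_\alpha\in C$. By (5.1), $x'+ty'\in C$ for some $t\in(0,\lambda)$ and some $y'$ with $\|y'-y\|\le\varepsilon$. Treiman's theorem now shows that $y$ is a Clarke tangent to $C$ at $x$ for the norm topology.

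Suppose that $y\notin T(C,x)$ in $E$, and define $P$ by (2.1). For each $\delta>0$ and each $\alpha$ there is $(x_\alpha,t_\alpha)\in P$ with $p_\alpha(x_\alpha-x)\le\delta$ and $t_\alpha<\delta$. By (5.1) there is $(x',t)\in P$ with $\|x'-x\|\le\delta$ and $t<\delta$. The seminorm $p$ in (2.1) is dominated by a multiple of the norm, so $y$ is not a Clarke tangent for the norm topology. This is a contradiction.

The second example shows that the formula $T=L$ of Theorem 2.3 can fail without the tightness hypothesis.

*Example* 5.2. Let $E:=\mathbf R\times\ell^\infty(\omega_1)$ be the Smith space of $\mathbf R\times\ell^1(\omega_1)$. For $\alpha\le\omega_1$, let $\chi_\alpha$ be the characteristic function of $[\alpha,\omega_1)$, so that $\chi_{\omega_1}=0$. The set

$$C:=\{(s,(1+\sqrt{|s|})\chi_\alpha):|s|\le1,\ \alpha\le\omega_1\}$$

is compact, being a continuous image of $[-1,1]\times[0,\omega_1]$.

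Let $Y\in N((1,0))$. Compact subsets of $\ell^1(\omega_1)$ have countable support. So there is $\beta<\omega_1$ such that $(1,c\chi_\alpha)\in Y$ for all $c\in\mathbf R$ and $\alpha>\beta$. The neighborhood $X:=\{(s,z):|s|<1/2,\ |z(\beta)|<1\}$ contains only points of $C$ with $\alpha>\beta$. This $X$ and $\lambda=1/2$ show that $(1,0)\in T(C,0)$.

On the other hand, for $\alpha<\omega_1$ every $(s,z)\in C$ satisfies $|z(\alpha)-1|\ge\sqrt{|s|}$. Hence every vector in $K(C,(0,\chi_\alpha))$ has first coordinate $0$. Since $\chi_\alpha\to0$ as $\alpha\to\omega_1$, we get $(1,0)\notin L(C,0)$.

**6. Conclusions.** Table 6.1 collects the results. A plus sign means that the property holds for all closed sets, and a zero that it fails for some closed set.

TABLE 6.1

| Space | $T=T^*$ | $T^*$ convex | $T=L$ |
|---|---|---|---|
| Finite-dimensional | + | + | + |
| Infinite-dimensional Banach | + | + | 0 |
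| Smith, with separable or reflexive predual | + | + | + |
| Any other space that is metrizable or has a countable network | 0 | 0 | 0 |
| Infinite-dimensional, with a weak or weak\* topology | 0 | 0 | 0 |

Among spaces that are metrizable or have a countable network, the Banach space requirement in Ward's table can thus be relaxed in exactly one direction, namely to Smith spaces. We have not determined whether $T=T^*$ on closed sets in every Smith space. Theorem 2.2 holds in all of them, and tightness is used only to reduce to countably many applications of it and, separately, to compare $T^*$ with $L$.
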